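# Which Outer Optimizers Work in Local SGD? Stability, Cycles, and the Uniqueness of Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-communication training lets each worker take many gradient steps and passes the resulting displacement to an outer optimizer. Nesterov momentum with an outer learning rate near one is the usual choice, but existing theory does not single it out: on quadratics, heavy ball is faster. We characterize all linear time-invariant outer optimizers, with any finite number of buffers, that converge on every smooth convex function for every number of noiseless local steps. The main tool is an interpolation theorem: in high dimension, a long run of gradient descent can imitate any nonexpansive retraction. Among the convergent outer optimizers, we prove that Nesterov momentum with outer learning rate one is asymptotically the fastest on ill-conditioned quadratics. Every asymptotically fastest family converges to it, coefficient by coefficient. We also show that *lowering* the outer learning rate can destroy convergence: with momentum $\mu$ near one, cycles appear once it falls below $1-(8+o(1))(1-\mu)$, and the constant $8$ is sharp. Heavy ball with large momentum converges only if its effective learning rate is smaller than that of plain averaging. Finally, we prove that DiLoCo's default outer optimizer converges with SGD workers for all inner learning rates up to $1/L$.

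## 1 Introduction

When workers are poorly connected, it pays to synchronize them rarely. In the FedOpt template (Reddi et al., 2021), each worker trains alone for $H$ steps, and the server treats the average displacement as if it were a gradient.

> **Algorithm 1: Local SGD with an outer optimizer.** For rounds $r=0,1,\dots$:
>
> 1. Each of $M$ workers starts at $x_r$ and takes $H$ SGD steps with stepsize $\eta$.
> 2. The server averages the final local iterates to get $y_r$, and forms the outer gradient $\Delta_r=x_r-y_r$.
> 3. The outer optimizer computes $x_{r+1}$ from $x_r$ and the outer gradients seen so far.

DiLoCo (Douillard et al., 2023) compared several outer optimizers and selected Nesterov momentum, with learning rate $\gamma=0.7$ and momentum $\mu=0.9$. Khaled et al. (2025) asked why this choice works and how the outer hyperparameters should be set. They stressed that a useful theory must allow $\eta$ of order $1/L$, where $L$ is the smoothness constant, and not only of order $1/(LH)$. In that regime $\Delta_r$ is no longer close to a gradient. Their guarantee for constant momentum still requires $\eta LH\lesssim(1-\mu)/(\gamma\mu)$, and upper bounds alone cannot show that one outer optimizer is better than another.

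We therefore ask which outer optimizers remain convergent however long the workers run, and which of these is fastest. We call such optimizers *safe*.

**Contributions.**

- We determine what long runs of gradient descent can do to a finite set of starting points. Two families of distance inequalities are the only constraints (Theorem 1).
- We give a necessary and sufficient condition for a linear time-invariant outer optimizer to be safe (Theorem 2).
- We prove that Nesterov momentum with $\gamma=1$ is the unique asymptotically optimal safe outer optimizer in this class (Theorem 3). Extra buffers do not improve even the leading constant.
- We locate the safe hyperparameters of Nesterov momentum and bound those of heavy ball (Theorem 4). Failure at small learning rates already occurs with three local steps in dimension four (Proposition 1).
- We prove a stochastic convergence rate that covers $(\gamma,\mu)=(0.7,0.9)$ with no restriction on $\eta LH$ (Theorem 5).

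## 2 Related Work

Khaled et al. (2025) give sufficient conditions for convergence with an outer learning rate, heavy-ball momentum, and a time-varying accelerated scheme. Sharper analyses concern quadratics (Charles and Konečný, 2021; Agarwala, 2026; Topollai et al., 2026). The closest is Sharma et al. (2026), who derive an exact mean-square stability criterion for outer Nesterov momentum on random quadratics. Without noise, their criterion is an upper bound on $\gamma$. The instability we find has a different source: beyond quadratics, the outer gradient need not be a conservative field (Charles and Rush, 2022). Treating the local run merely as a nonexpansive map gives convergence for $\gamma\lesssim(1-\mu)^2$, as in inertial Krasnosel'skii–Mann theory (Attouch and Cabot, 2020).

For $H=1$, worst-case analysis rests on interpolation conditions (Taylor et al., 2017) and on multiplier tests (Zames and Falb, 1968; Megretski and Rantzer, 1997; Lessard et al., 2016). Su et al. (2021) and Kharitenko and Scherer (2022) study the necessity of these tests by duality. Goujaud et al. (2023) use cycles to show that heavy ball does not accelerate. Theorem 2 follows this pattern of certificates and cycles. What it needs beyond that literature is an interpolation theorem for an unbounded number of hidden gradient steps. Our construction is related to self-contracted curves (Daniilidis et al., 2010) and to counterexamples built from nested convex sets (Bolte and Pauwels, 2022).

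Conformal maps are a classical tool for designing linear iterations (Niethammer and Varga, 1983). Akian et al. (2020) show that Nesterov's scheme accelerates affine fixed-point iterations whose spectrum lies inside a scaled copy of the curve $e^{2i\theta}/(2e^{i\theta}-1)$. The same curve underlies Theorem 3. The new point is that local gradient descent on convex functions forces an outer optimizer to tolerate the whole region inside it. Our positive results use a function-value inequality of the kind behind FISTA (Beck and Teboulle, 2009). Allen-Zhu (2018) used such an inequality to put momentum around an inner loop.

## 3 Theory

### 3.1 Preliminaries

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with a minimizer $x_*$. The inner stepsize satisfies $0<\eta\le1/L$.

Until Section 3.6 the gradients are exact. Then $y_r=\Phi(x_r)$, where $\Phi=(I-\eta\nabla f)^H$.

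An *outer optimizer* is a rule

$$x_{r+1}=x_r-\sum_{k\ge0}p_k\Delta_{r-k}.\tag{1}$$

We require $P(\zeta)=\sum_kp_k\zeta^k$ to be a real rational function with no pole in the closed unit disc $\overline{\mathbb D}$. We also require the *effective learning rate* $\Gamma=P(1)$ to be positive. The initial state consists of $x_0$ and a bounded sequence $(\Delta_r)_{r<0}$, which sets the buffers. The two standard examples both have $\Gamma=\gamma/(1-\mu)$:

- **Heavy ball:** $p_k=\gamma\mu^k$.
- **Nesterov:** $m_r=\mu m_{r-1}+\Delta_r$ and $x_{r+1}=x_r-\gamma(\Delta_r+\mu m_r)$. Thus $p_0=\gamma(1+\mu)$ and $p_k=\gamma\mu^{k+1}$ for $k\ge1$.

**Definition.** An outer optimizer is *safe* if $\nabla f(x_r)\to0$ for every dimension, every $f$ and $\eta$ satisfying Assumption 1, every $H\ge1$, and every initial state.

We describe an optimizer through

$$W(\zeta)=1+\frac{\zeta P(\zeta)}{1-\zeta},\qquad Q=(1-\zeta)W,\qquad G=1-\frac1W=\frac{\zeta P}{Q}.$$

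For $0<|\zeta|\le1$ with $\zeta\ne1$, substitution shows that (1) is solved in $\mathbb C\cong\mathbb R^2$ by

$$\Delta_r=\zeta^{-r},\qquad y_r=-W(\zeta)\zeta^{-r},\qquad x_r=y_r+\Delta_r.\tag{2}$$

We can write $W=\Gamma/(1-\zeta)+V$ with $V$ analytic near $\overline{\mathbb D}$. On the unit circle $\mathbb T$ we have $\operatorname{Re}W=\Gamma/2+\operatorname{Re}V$, which extends smoothly to $\zeta=1$.

### 3.2 What a long local run can do

Suppose gradient descent started at $x_i$ converges to $y_i$. Each step is nonexpansive and fixes the minimizers, so

$$\|y_i-y_j\|\le\|x_i-y_j\|\quad\text{and}\quad\|y_i-y_j\|\le\|x_i-x_j\|\qquad\text{for all }i,j.\tag{3}$$

Our first theorem says that convexity imposes nothing more.

**Theorem 1.** *Fix $L>0$ and $0<\eta\le1/L$. Let $(x_i,y_i)_{i=1}^n$ be pairs of points of $\mathbb R^d$ satisfying (3).*

*(a) For every $\varepsilon>0$ there is a convex $L$-smooth $f$, on a Euclidean space containing $\mathbb R^d$, whose minimizers are $\operatorname{conv}\{y_j\}$ and for which $\|\Phi(x_i)-y_i\|\le\varepsilon$ for all $i$ and all sufficiently large $H$.*

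*(b) Suppose also that (3) is strict for $i\ne j$, and that the $y_i$ are distinct, have equal norms and sum to zero. Then for every sufficiently large $H$ there is an $L$-smooth, strongly convex $f$ on such a space with $\Phi(x_i)=y_i$ exactly for all $i$.*

**Proof sketch for Theorem 1.** Gradient descent on a sum of squared distances with widely separated weights performs successive projections onto nested convex sets. It therefore suffices to move all the points at once so that no move increases the distance to any later position of any point. Straight paths can violate this requirement. We add closed loops in extra dimensions, whose signed areas transfer slack from the pair $(j,i)$ to the pair $(i,j)$. The second inequality in (3) says exactly that there is enough slack to share. Finally, we take a direct sum of the paths over many time shifts and dyadic speeds. At any given time lag, almost every copy has either barely moved or already finished, and the two inequalities in (3) handle these two cases. The full proof is in Sections A.1 and A.2.

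### 3.3 Main convergence result

For $k\in\mathbb Z\setminus\{0\}$ and $s\in[0,1]$, define continuous functions on $\mathbb T$ by

$$A_k^s=2\operatorname{Re}\big[(1-\zeta^k)W\big]-s,\qquad B_k^s=|1-\zeta^k|^2\,(2\operatorname{Re}W-s).$$

They correspond to the two inequalities in (3), applied to rounds that are $k$ apart.

**Theorem 2.** *An outer optimizer is safe if and only if both of the following hold:*

*(i) $W$ has no zero in $\overline{\mathbb D}$.*

*(ii) For each $s\in[0,1)$, some finite nonnegative combination of the functions $A^s_k$ and $B^s_k$ is strictly positive on $\mathbb T$.*

*More precisely, (i) together with (ii) at $s=1-1/H$ gives $\sum_r\|\nabla f(x_r)\|^2<\infty$ for $H$ local steps. If (i) fails, the method fails on a quadratic. If (i) holds and (ii) fails, then for every sufficiently large $H$ the method has a nonconstant periodic orbit on a smooth, strongly convex function.*

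**Implications of Theorem 2.** Using $A_1^s$ alone gives a simple test:

$$\operatorname{Re}Q\ge\tfrac12\ \text{ on }\mathbb T\quad\Longrightarrow\quad\text{safe}.\tag{4}$$

Condition (i) follows here from the minimum principle.

In the other direction, suppose $\operatorname{Re}W+|W|<1/2$ at some point of $\mathbb T\setminus\{1\}$. For $s$ near one, every $A_k^s$ and $B_k^s$ is nonpositive at that point, so (ii) fails. Rearranging the inequality gives

$$\text{safe}\quad\Longrightarrow\quad\Xi:=(\operatorname{Im}W)^2+\operatorname{Re}W-\tfrac14\ge0\ \text{ on }\mathbb T\setminus\{1\}.\tag{5}$$

### 3.4 Optimality and uniqueness of Nesterov momentum

We compare safe optimizers by their asymptotic rate on quadratics, the usual model for behavior near a minimizer. Let $\rho(P,q)$ be the supremum of $\limsup_r\|x_r-x_*\|^{1/r}$ over quadratics with Hessian spectrum in $[\lambda,1/\eta]$, starting from empty buffers. It depends on $\lambda,\eta,H$ only through $q=(1-\eta\lambda)^H$, the rate of plain averaging.

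**Theorem 3.**

*(a) For every safe outer optimizer there is a probability measure $\nu$ on $\mathbb T$ with*

$$W(\zeta)=\Big(\int\frac{d\nu(\xi)}{1-\xi\zeta}\Big)^2\qquad(|\zeta|<1).$$

*In particular, $p_0+\dots+p_{k-1}\le k+1$ for all $k\ge1$.*

*(b) Nesterov momentum with $\gamma=1$ is safe for every $\mu\in[0,1)$. With $\mu=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}$ it has $\rho=1-\sqrt{1-q}$.*

*(c) If $q_n\uparrow1$ and the optimizers $P_n$ are safe, then*

$$\limsup_{n\to\infty}\frac{1-\rho(P_n,q_n)}{\sqrt{1-q_n}}\le1.$$

*If this ratio tends to $1$, then the coefficients of $P_n$ converge termwise to $(2,1,1,\dots)$. These are the coefficients of Nesterov momentum with $\gamma=1$ and $\mu\to1$.*

**Implications of Theorem 3.** The number of buffers in $P_n$ may grow arbitrarily with $n$. Without the safety requirement the theorem is false, since Polyak's tuning of heavy ball attains ratio $2$. Part (a) is a non-asymptotic speed limit: over the $k$ updates after an outer gradient is computed, a safe method can give it total weight at most $k+1$. Nesterov momentum approaches all of these limits at once.

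### 3.5 Tuning the outer learning rate and momentum

For $\mu\in(0,1)$, define

$$\gamma_-=\frac{(1-\mu+\mu^2)^2}{(1-\mu+\mu^2)^2+4\mu(1-\mu^2)},\qquad\gamma_+=\frac{3(1+\mu)}{2(1+2\mu)}.$$

As $\mu\to1$, we have $\gamma_-=1-(8+o(1))(1-\mu)$.

**Theorem 4.**

*(a) Nesterov momentum is safe if $\gamma_-\le\gamma\le\gamma_+$ or $0<\gamma\le(1-\mu)^2/2$. It is unsafe if $\gamma>\gamma_+$.*

*(b) For every $\varepsilon>0$ and all $\mu$ sufficiently close to one, Nesterov momentum is unsafe whenever*

$$6(1-\mu)^2\le\gamma\le1-(8+\varepsilon)(1-\mu).$$

*(c) If heavy ball is safe, then*

$$\frac{\gamma}{1-\mu}\le\min\Big\{\frac52,\ \frac{10(1-\mu)}{1+\mu}\Big\}.$$

**Implications of Theorem 4.** For large momentum, the set of safe learning rates of Nesterov momentum is disconnected. One part is a narrow window around $\gamma=1$. In the other part the effective learning rate is $O(1-\mu)$. This has no counterpart at $H=1$, where lowering $\gamma$ is the same as lowering $\eta$.

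For $\mu=0.9$ the window contains $[0.55,1.01]$, so the DiLoCo default is safe. The pairs $(\gamma,\mu)=(0.5,0.95)$ and $(0.7,0.99)$ are unsafe (Section A.5), and both become safe when $\gamma$ is *raised* to one. Heavy ball with $\mu=0.9$ can be safe only if its effective learning rate is below $0.53$. Thus $\gamma/(1-\mu)$, the quantity emphasized by Khaled et al. (2025), does not determine stability for long local runs.

The counterexamples from Theorem 1 use very large $H$ and dimension. The qualitative effect needs neither.

**Proposition 1.** *For each $H\ge3$ there is $c>0$ such that the following holds whenever $(1-\mu)^2/c\le\gamma\le c$. Nesterov momentum and heavy ball each have an orbit at constant positive distance from the minimizer of a $C^\infty$ strongly convex function on $\mathbb R^4$. This function has condition number at most $2$, and $\eta L\le1/4$.*

### 3.6 Convergence with stochastic gradients

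**Assumption 2.** Given the past, the workers' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the buffers start empty. Let $D=\|x_0-x_*\|$, and let $a\ge0$ satisfy $2\operatorname{Re}W-1+a(2\operatorname{Re}Q-1)\ge0$ on $\mathbb T$. Then*

$$\mathbb E f\Big(\frac1R\sum_{r=0}^{R-1}y_r\Big)-f(x_*)\le\frac{(\Gamma^{-1}+4a)D^2}{2\eta HR}+(1+2a)(1+\log H)\Big(\frac{\eta\sigma^2}{M}+L\eta^2\sigma^2H\Big).$$

*For Nesterov momentum with $\gamma_-<\gamma<\gamma_+$, such an $a$ exists and depends only on $(\gamma,\mu)$.*

Up to these constants and the logarithm, this matches the bound of Khaled et al. (2025, Theorem 1) for plain averaging. It holds for all $\eta\le1/L$. It shows that the momentum does no harm in the worst case, and does not claim a speedup under noise.

## 4 Conclusion and Future Work

Long local runs produce outer gradients that are much less structured than gradients. We characterized the linear time-invariant outer optimizers that tolerate them, and showed that Nesterov momentum with unit learning rate is the extremal one.

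The negative results are worst-case statements. They use a chosen initial buffer, and the sharp thresholds concern unbounded $H$ and dimension. They are consistent with the finding of Khaled et al. (2025) that decay and warm-up of the outer learning rate did not help, but they do not prove that cycles caused it. Open questions include how fast the safe window narrows with $H$, and whether time-varying or adaptive outer optimizers can beat Theorem 3. Theorem 1 does not refer to the outer optimizer, so it applies to those methods as well.

# Supplementary material

## A Guarantees and counterexamples for Local SGD

### A.1 Algorithm-independent results

**Lemma 1 (Two inequalities for a local run).** *Let Assumption 1 hold and put $s=1-1/H$. There is a continuous function $\phi$ such that the following holds. For all $x,x'$, with $y=\Phi(x)$, $\Delta=x-y$ and likewise $y',\Delta'$,*

$$\phi(x)-\phi(x')\le2\langle\Delta,y-y'\rangle+s\|\Delta\|^2,\tag{6}$$

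$$0\le2\langle\Delta-\Delta',y-y'\rangle+s\|\Delta-\Delta'\|^2.\tag{7}$$

*Moreover, $\Phi$ is nonexpansive and $\eta\|\nabla f(x)\|\le2\|\Delta\|$.*

*Proof.* Let $T=I-\eta\nabla f$ and $\psi=f-\frac\eta2\|\nabla f\|^2$. A convex $(1/\eta)$-smooth function satisfies

$$f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac\eta2\|\nabla f(z)-\nabla f(z')\|^2.$$

This rearranges to

$$\eta\big(\psi(z)-\psi(z')\big)\le\langle z-Tz,\,Tz-Tz'\rangle.\tag{8}$$

Applied to the pair $(Tz,z)$, it gives $\psi(Tz)\le\psi(z)$. Put $z_h=T^hx$ and $z'_h=T^hx'$. By (8),

$$2\eta\big(\psi(z_h)-\psi(z'_{H-1})\big)\le\|z_h-y'\|^2-\|z_{h+1}-y'\|^2-\|z_h-z_{h+1}\|^2.$$

Sum over $h<H$ and use $\sum_h\|z_h-z_{h+1}\|^2\ge\|\Delta\|^2/H$. This proves (6) with $\phi=2\eta H\,\psi\circ T^{H-1}$.

Adding (8) to its swapped version shows that $d_h=z_h-z_h'$ satisfies $\|d_{h+1}\|^2\le\|d_h\|^2-\|d_h-d_{h+1}\|^2$. Summing gives (7) and nonexpansiveness. Finally,

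$$\tfrac\eta2\|\nabla f(x)\|^2\le f(x)-f(y)\le\|\nabla f(x)\|\,\|\Delta\|.\qquad\square$$

**Lemma 2 (A chain of projections).** *Suppose (3) holds, and let $\delta>0$. There are a finite-dimensional Euclidean space $\mathcal H\supset\mathbb R^d$, an integer $N$, and points $z_{i,k}\in\mathcal H$ for $0\le k\le N$, with $\|z_{i,0}-x_i\|\le2\delta$ and $\|z_{i,N}-y_i\|\le\delta$. They satisfy, for all $i,j$ and $1\le k\le l\le N$,*

$$\langle z_{i,k-1}-z_{i,k},\,z_{j,l}-z_{i,k}\rangle\le0,\qquad\langle z_{i,k-1}-z_{i,k},\,y_j-z_{i,k}\rangle<0.\tag{9}$$

*Proof.* Put $g_i=x_i-y_i$ and

$$E_{ij}=\langle g_i,y_i-y_j\rangle+\tfrac12\|g_i\|^2,\qquad C_{ij}=\tfrac12\big(\langle g_i,g_j\rangle+E_{ij}-E_{ji}\big).$$

Expanding squares gives

$$2E_{ij}=\|x_i-y_j\|^2-\|y_i-y_j\|^2,\qquad4(E_{ij}-C_{ij})=\|x_i-x_j\|^2-\|y_i-y_j\|^2.$$

So (3) says that $E_{ij}\ge\max\{0,C_{ij}\}$. Also $C_{ii}=\frac12\|g_i\|^2$.

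*Step 1: paths with prescribed areas.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Let $\beta_j\in\mathbb R^n$ have $i$th coordinate $\frac12(E_{ij}-E_{ji})$. Let $u_i:\mathbb R\to\mathbb R^d\times\mathbb R^n$ be the piecewise linear path, constant outside $[0,1]$, that visits

$$(g_i,0),\quad0,\quad(0,e_i),\quad(0,\beta_i),\quad0$$

at times $0,\frac14,\frac12,\frac34,1$. Integrating along the four segments gives

$$-\int\langle u_i'(t),u_j(t)\rangle\,dt=\tfrac12\langle g_i,g_j\rangle+\tfrac12\big(\langle e_i,\beta_j\rangle-\langle\beta_i,e_j\rangle\big)=C_{ij}.$$

Let $\Lambda$ be a common Lipschitz constant of these paths.

*Step 2: averaging over speeds.* Fix an integer $J>16\Lambda^2/\delta^2$. For $m\in\{2,4,\dots,2^J\}$ and integers $\ell\ge0$, set

$$\Theta^m_{ij}(\ell)=\sum_{h=1}^m\Big\langle u_i\big(\tfrac{h-1}m\big)-u_i\big(\tfrac hm\big),\ u_j\big(\tfrac{h+\ell}m\big)\Big\rangle.$$

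If $m\le\ell+1$, this is zero. Otherwise, comparison with the integral gives $|\Theta^m_{ij}(\ell)-C_{ij}|\le\Lambda^2(\ell+1)/m$. These errors sum to at most $2\Lambda^2$ over dyadic $m>\ell+1$. Hence the average $\Theta_{ij}(\ell)$ over the $J$ values of $m$ satisfies

$$|\Theta_{ij}(\ell)-\lambda_\ell C_{ij}|\le2\Lambda^2/J,\qquad\text{where }\lambda_\ell\in[0,1]\text{ and }\lambda_0=1.\tag{10}$$

*Step 3: averaging over shifts.* Let $\chi(h)=1$ for $h\le0$, $\chi(1)=\frac12$, and $\chi(h)=0$ for $h\ge2$. Let $\Omega$ be the set of pairs $(m,\tau)$ with $m$ as above and $\tau\in\{-2^J,\dots,N\}$, carrying the uniform probability measure. Take $\mathcal H=L^2(\Omega;\mathbb R^d\times\mathbb R^n\times\mathbb R^n)$, with $\mathbb R^d$ embedded as constant functions. For every $k\ge0$, define

$$z_{i,k}(m,\tau)=y_i+\Big(u_i\big(\tfrac{k-\tau}m\big),\ \delta\chi(k-\tau)e_i\Big).$$

For $1\le k\le N$, the index $k-\tau$ runs over all of $1,\dots,2^J$, which includes every nonzero increment. Therefore, for every $\ell\ge0$,

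$$\begin{aligned}&(N+2^J+1)\,\langle z_{i,k-1}-z_{i,k},\,z_{j,k+\ell}-z_{i,k}\rangle\\&\qquad=\langle g_i,y_j-y_i\rangle+\Theta_{ij}(\ell)-\Theta_{ii}(0)-\tfrac{\delta^2}4\mathbf 1\{(j,\ell)\ne(i,0)\}.\end{aligned}$$

This is zero when $(j,\ell)=(i,0)$. Otherwise, by (10), it is at most

$$-E_{ij}+\lambda_\ell C_{ij}+4\Lambda^2/J-\delta^2/4<0.$$

Since $z_{j,k+\ell}=y_j$ for large $\ell$, both parts of (9) follow.

Finally, $z_{i,0}(m,\tau)=(x_i,0,\delta e_i)$ for $\tau\ge0$, and $z_{i,N}(m,\tau)=y_i$ for $\tau\le N-2^J$. All values are bounded independently of $N$, and the exceptional $\tau$ have probability at most $2^J/N$. The endpoint bounds therefore hold for large $N$. $\square$

**Lemma 3 (Gradient descent follows the chain).** *Let $K_1\supset\dots\supset K_N$ be nonempty compact convex sets in the ball of radius $b$ about $0$, with projections $\Pi_k$. For $0<\epsilon\le1/4$, let*

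$$f(x)=\frac1{2\eta}\sum_{k=1}^N\epsilon^k\operatorname{dist}(x,K_k)^2.$$

*Then $f$ is convex and $(2\epsilon/\eta)$-smooth. If $\|x\|\le b$ and $H\ge\sum_k\lceil\epsilon^{-k-1/2}\rceil$, then*

$$\|\Phi(x)-\Pi_N\cdots\Pi_1x\|\le10Nb\sqrt\epsilon.$$

*Proof.* We have $\eta\nabla f=\sum_k\epsilon^k(I-\Pi_k)$, which gives the smoothness. The gradient step $T$ is thus nonexpansive.

Let $z_k=\Pi_k\cdots\Pi_1x$, with $z_0=x$. A point $z$ on the segment $[z_{k-1},z_k]$ lies in $K_l$ for all $l<k$, and $\Pi_kz=z_k$. Only the terms $l>k$ remain, so

$$\big\|Tz-z_k-(1-\epsilon^k)(z-z_k)\big\|\le4b\epsilon^{k+1}.$$

Compare the iterates from $z_{k-1}$ with the points $z_k+(1-\epsilon^k)^h(z_{k-1}-z_k)$ of this segment. For $n_k=\lceil\epsilon^{-k-1/2}\rceil$, nonexpansiveness gives

$$\|T^{n_k}z_{k-1}-z_k\|\le4b\epsilon^{k+1}n_k+2be^{-1/\sqrt\epsilon}\le10b\sqrt\epsilon.$$

These errors add over $k$. Further steps do no harm because $Tz_N=z_N$. $\square$

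### A.2 Proof of Theorem 1

**(a)** Apply Lemma 2. Set $K_k=\operatorname{conv}(\{z_{j,l}:l\ge k\}\cup\{y_j\})$ for $1\le k\le N$, and $K_{N+1}=\operatorname{conv}\{y_j\}$. By (9), $\Pi_kz_{i,k-1}=z_{i,k}$. Projections are nonexpansive, so $\|\Pi_{N+1}\cdots\Pi_1x_i-y_i\|\le3\delta$. Take $\delta=\varepsilon/4$ and apply Lemma 3 with $\epsilon$ small.

**(b)** By strictness, the pairs $(x_i,\tilde y_i)$ with $\tilde y_i=(1+\kappa)y_i$ satisfy (3) for some $\kappa>0$. Equal norms give

$$\langle\tilde y_i-y_i,y_j-y_i\rangle=-\tfrac\kappa2\|y_i-y_j\|^2.$$

So we can choose $\delta>0$ such that

$$\langle z-y_i,y_j-y_i\rangle<0\qquad\text{whenever }\|z-\tilde y_i\|\le3\delta\text{ and }j\ne i.\tag{11}$$

Apply Lemma 2 to $(x_i,\tilde y_i)$ with this $\delta$. The $y_j$ sum to zero, so they lie in $\operatorname{conv}\{\tilde y_j\}$. The strict inequality in (9) therefore holds for the original $y_j$ too. By compactness there is $\iota>0$ such that this inequality and (11) persist when each $y_j$ is replaced by any $y_j'\in\mathcal H$ with $\|y'_j-y_j\|\le\iota$.

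For such a tuple $y'$, define $K_1,\dots,K_{N+1}$ as in (a), with $y_j'$ in place of $y_j$. The first $N$ projections send $x_i$ to within $3\delta$ of $\tilde y_i$. By (11), the last one sends that point exactly to $y_i'$.

Choose $\epsilon$ so that the error in Lemma 3 is at most $\iota/2$ and the smoothness is at most $L/2$, uniformly in $y'$. Fix any $H$ allowed by that lemma. Add $\frac\lambda2\|x\|^2$ to the function, with $0<\lambda\le L/2$. The unperturbed iterates stay in the ball of radius $b$, so this changes the result of $H$ steps by at most $H\eta\lambda b$. Take $\lambda$ small enough that this is at most $\iota/2$.

The resulting local map satisfies $\|\Phi_{y'}(x_i)-y_i'\|\le\iota$. It is continuous in $y'$, because projections depend continuously on compact convex sets in the Hausdorff metric. Hence

$$y'\mapsto\big(y_i+y_i'-\Phi_{y'}(x_i)\big)_{i=1}^n$$

is a continuous self-map of a product of closed balls. By Brouwer's theorem it has a fixed point, at which $\Phi_{y'}(x_i)=y_i$ for all $i$. $\square$

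### A.3 Proof of Theorem 2

**Sufficiency.** We use the homotopy argument of Megretski and Rantzer (1997). Translate so that $x_*=0$, and put $s=1-1/H$. Identify a sequence indexed by $r\ge0$ with its generating function, and extend it by zero to $r<0$. Norms and inner products of sequences are those of $\ell_2$.

Equation (1) reads $Qx=\zeta Py+e_0$, where $e_0$ comes from the initial state and decays geometrically. By (i) and $Q(1)=\Gamma$, the function $Q$ has no zero in $\overline{\mathbb D}$. So (1) is the case $\tau=1$ of

$$x=Gy+e,\qquad y_r=\tau\Phi(x_r),\qquad e\in\ell_2.\tag{12}$$

Since $G(0)=0$, this system has a unique causal solution for each $\tau\in[0,1]$. Write $\Delta=x-y$ and $(\partial_ky)_r=y_r-y_{r-k}$. Define

$$\mathcal A_k(y,\Delta)=2\langle\Delta,\partial_ky\rangle+s\|\Delta\|^2,\qquad\mathcal B_k(y,\Delta)=2\langle\partial_k\Delta,\partial_ky\rangle+s\|\partial_k\Delta\|^2.$$

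*Step 1: these forms are nonnegative when $x\in\ell_2$.* For $\tau=1$, sum (6) and (7) over the pairs $(x_r,x_{r-k})$. The $\phi$ terms telescope to zero because $x_r\to0$. For general $\tau$, let $w_r=\Phi(x_r)$. Then

$$\mathcal A_k(\tau w,x-\tau w)=\tau\mathcal A_k(w,x-w)+2\tau(1-\tau)\langle w,\partial_kw\rangle+s(1-\tau)\big(\|x\|^2-\tau\|w\|^2\big),$$

$$\mathcal B_k(\tau w,x-\tau w)=\tau\mathcal B_k(w,x-w)+2\tau(1-\tau)\|\partial_kw\|^2+s(1-\tau)\big(\|\partial_kx\|^2-\tau\|\partial_kw\|^2\big).$$

Every term on the right is nonnegative, by Cauchy–Schwarz and the nonexpansiveness of $\Phi$.

*Step 2: a bound uniform in $\tau$.* Let $\mathcal C$ be the combination of these forms with the weights given by (ii). Suppose $x\in\ell_2$, and put $\tilde\Delta=\Delta-e=-y/W$. By Parseval's identity,

$$\mathcal A_k(y,\tilde\Delta)=-\int_{\mathbb T}A_k^s\,\|\tilde\Delta(\zeta)\|^2,\qquad\mathcal B_k(y,\tilde\Delta)=-\int_{\mathbb T}B_k^s\,\|\tilde\Delta(\zeta)\|^2.$$

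So $\mathcal C(y,\tilde\Delta)\le-c\|\tilde\Delta\|^2$ for some $c>0$. Each $(1-\zeta^k)W$ is bounded on $\mathbb T$, so $\|\partial_ky\|=O(\|\tilde\Delta\|)$. Hence

$$0\le\mathcal C(y,\tilde\Delta+e)\le-c\|\tilde\Delta\|^2+O\big(\|e\|\,\|\tilde\Delta\|+\|e\|^2\big).$$

It follows that $\|\Delta\|\le C\|e\|$, with $C$ independent of $\tau$ and $e$. For $\tau<1$, the bound $\|y\|\le\tau\|x\|$ then gives $\|x\|\le C\|e\|/(1-\tau)$.

*Step 3: continuation.* Call $\tau<1$ good if the solution of (12) lies in $\ell_2$ for every $e\in\ell_2$. Clearly $\tau=0$ is good. For good $\tau$, causality extends the last bound to the norms $\|\cdot\|_R$ of sequences truncated at time $R$.

A solution for $\tau'>\tau$ is a solution for $\tau$ with input $e+(\tau'-\tau)G\Phi(x)$. Thus

$$\|x\|_R\le\frac C{1-\tau}\Big(\|e\|+(\tau'-\tau)\|G\|_\infty\|x\|_R\Big).$$

So $\tau'<1$ is good whenever $\tau'-\tau\le(1-\tau)/(2C\|G\|_\infty)$, and good values approach $1$. Each $\Delta_r$ is continuous in $\tau$, so Fatou's lemma gives $\|\Delta\|\le C\|e\|$ at $\tau=1$. By Lemma 1, $\sum_r\|\nabla f(x_r)\|^2<\infty$.

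**Necessity.** If $W(\zeta)=0$ for some $\zeta\in\overline{\mathbb D}$, take $f=\|x\|^2/(2\eta)$, for which $\Phi=0$. Then (2) is an orbit with bounded past that does not converge to the minimizer.

Now suppose (i) holds and (ii) fails at some $s<1$. In $C(\mathbb T)$, the cone generated by the $A_k^s$ and $B_k^s$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ with

$$\int A_k^s\,d\nu\le0,\qquad\int B_k^s\,d\nu\le0\qquad\text{for all }k\ne0.\tag{13}$$

The integrands are invariant under conjugation, so we may take $\nu$ invariant too. The next lemma turns $\nu$ into the spectrum of a periodic sequence.

**Lemma 4 (Periodization).** *Under (13), there are $n\ge2$ and a finite positive measure $\nu'$ on the $n$th roots of unity other than $1$ such that $\int A_k^1\,d\nu'<0$ and $\int B_k^1\,d\nu'<0$ for all $k$ not divisible by $n$.*

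*Proof.* Let $c_j=\int\zeta^jd\nu$ and $v_j=\int\operatorname{Re}(V\zeta^j)\,d\nu$. For $k<0$, read $\sum_{j=0}^{k-1}$ as $-\sum_{j=k}^{-1}$. For all $k\in\mathbb Z$,

$$\alpha_k:=\int\operatorname{Re}\big[(1-\zeta^k)W\big]d\nu=\Gamma\sum_{j=0}^{k-1}c_j+v_0-v_k\le\frac s2.$$

Dividing by $k\to\infty$ shows that $\nu(\{1\})=0$.

Suppose $c_n=1$ for some least $n\ge1$. Then $\nu$ is supported on the $n$th roots of unity, $n\ge2$, and $c_k<1$ unless $n\mid k$. Since $s<1$, we can take $\nu'=\nu$. So assume from now on that $c_k<1$ for all $k\ne0$.

Let $\nu_N=\nu*F_N$, where $F_N$ is the Fejér probability measure with Fourier coefficients $t_j=(1-|j|/N)_+$.

*The functions $A_k^1$.* The function $V$ is uniformly continuous. So, uniformly in $k$ as $N\to\infty$, the analogue of $\alpha_k$ for $\nu_N$ equals

$$\Gamma\sum_{j=0}^{k-1}t_jc_j+v_0-t_kv_k+o(1)=\sum_{j=0}^{k-1}t_j(\alpha_{j+1}-\alpha_j)+\sum_{j=0}^{k-1}(t_j-t_{j+1})v_{j+1}+o(1).$$

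The first sum on the right is $\frac1N\sum_{l=1}^N\alpha_{\min(k,l)}$ for $k>0$, and $\frac1N\sum_{l=0}^{N-1}\alpha_{\max(k,-l)}$ for $k<0$. It is therefore at most $s/2$. The second is $\pm1/N$ times a sum of at most $N$ consecutive $v_j$. Its absolute value is at most

$$\int|V|\min\Big\{1,\frac2{N|1-\zeta|}\Big\}\,d\nu\longrightarrow0.$$

Thus, for large $N$, we have $\int A_k^1\,d\nu_N\le-(1-s)/2$ for all $k\ne0$.

*The functions $B_k^1$.* Let $h=2\operatorname{Re}W-s$. By (13), $\int(1-\operatorname{Re}\zeta^k)h\,d\nu\le0$. Averaging over $k$ gives $\int h\,d\nu\le0$. Hence

$$\iint\big(1-\operatorname{Re}(\zeta\xi)^k\big)h(\zeta)\,d\nu(\zeta)\,dF_N(\xi)=\int(1-t_k\operatorname{Re}\zeta^k)\,h\,d\nu\le0.$$

For $\xi$ in a fixed arc about $1$, we have $|h(\zeta\xi)-h(\zeta)|\le(1-s)/2$ for all $\zeta$. The complement of this arc has $F_N$-measure $O(1/N)$. So, with $C'$ independent of $k$ and $N$,

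$$\int B_k^1\,d\nu_N\le-(1-s)(1-t_kc_k)+C'/N.$$

Let $K=(C'+1)/(1-s)$. Since $1-t_kc_k\ge\min\{1,|k|/N\}$, the right side is at most $-1/N$ when $|k|\ge K$ and $N\ge K$. For the finitely many other $k\ne0$, the same holds for large $N$ because $c_k<1$.

*Discretization.* Fix such an $N$. The density $\varrho$ of $\nu_N$ with respect to normalized arc length is a trigonometric polynomial of degree less than $N$. For $n\ge\max\{4,N^2\}$, put mass $\varrho(\zeta)/n$ at each $n$th root of unity. Consider the lags $k\ne0$ with $-\sqrt n\le k<n-\sqrt n$. They cover all nonzero residues modulo $n$.

For these lags, the discrete measure integrates $\sum_{j=0}^{k-1}\zeta^j$ exactly. Every other term of $\varrho A_k^1$ and $\varrho B_k^1$ is a fixed smooth function times $1$, $\zeta^k$ or $\zeta^{-k}$. Its quadrature error involves only Fourier coefficients of that function with index at least $\sqrt n$ in absolute value. These errors are $o(1)$ uniformly in $k$.

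Finally, delete the mass at $1$. We have $B_k^1(1)=0$ and $A_k^1(1)=2k\Gamma-1\ge-2\Gamma\sqrt n-1$, so this raises each integral by at most $O(n^{-1/2})$. For large $n$ all the integrals remain negative. On the remaining roots, the integrands depend only on $k$ modulo $n$. $\square$

To finish the proof of Theorem 2, regard (2) as a sequence in the real Euclidean space $L^2(\nu';\mathbb C)$. It is $n$-periodic and satisfies (1). For $k$ not divisible by $n$,

$$\|x_r-y_{r-k}\|^2-\|y_r-y_{r-k}\|^2=-\int A_k^1\,d\nu'>0,$$

$$\|x_r-x_{r-k}\|^2-\|y_r-y_{r-k}\|^2=-\int B_k^1\,d\nu'>0.$$

The points $y_0,\dots,y_{n-1}$ have equal norms and sum to zero. They are distinct, because $W\ne0$ and $\int B_k^1\,d\nu'\ne0$ forces $\zeta^k\ne1$ somewhere on the support. For every large $H$, Theorem 1(b) gives a strongly convex $f$ with $\Phi(x_r)=y_r$. This is a periodic orbit of Algorithm 1, and $\nabla f(x_r)\ne0$ because $\Delta_r\ne0$. $\square$

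### A.4 Proof of Theorem 3

**(a)** On $\mathbb T\setminus\{1\}$, condition (5) says that $2(\operatorname{Re}\sqrt W)^2=\operatorname{Re}W+|W|\ge\frac12$. For the principal root this means $|1-1/\sqrt W|\le1$. Together with $G(1)=1$, it gives $G(\mathbb T)\subset c(\overline{\mathbb D})$, where $c(w)=1-(1-w)^2$.

The map $c$ is injective on $\overline{\mathbb D}$, so $c(\overline{\mathbb D})$ is a closed Jordan region with connected, unbounded complement. The curve $G|_{\mathbb T}$ has winding number zero about every point of this complement. By (i), $G$ is analytic near $\overline{\mathbb D}$. The argument principle and the open mapping theorem now give $G(\mathbb D)\subset c(\mathbb D)$.

Thus $\omega=c^{-1}\circ G$ is an analytic self-map of $\mathbb D$. It is real on the real axis, and

$$\omega(0)=0,\qquad W=(1-\omega)^{-2}.$$

The function $1/(1-\omega)$ has real part greater than $1/2$ and equals $1$ at the origin. Herglotz's theorem gives

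$$\frac1{1-\omega(\zeta)}=\int\frac{d\nu(\xi)}{1-\xi\zeta}\tag{14}$$

for a probability measure $\nu$. The Taylor coefficients of (14) have modulus at most one. So the $k$th coefficient of $W$, which is $p_0+\dots+p_{k-1}$, is at most $k+1$.

**(b)** Here $Q=1/(1-\mu\zeta)$, so (4) applies. Along an eigendirection of a quadratic, $\Phi$ is multiplication by some $w\in[0,q]$. The characteristic polynomial is $z^2-w(1+\mu)z+w\mu$. The stated $\mu$ satisfies $4\mu/(1+\mu)^2=q$, so the roots have modulus $\sqrt{w\mu}$. The maximum is $\sqrt{q\mu}=1-\sqrt{1-q}$.

**(c)** Fix a safe $P$ and write $\rho=\rho(P,q)$. We may assume $\rho<1$. Along an eigendirection with multiplier $w\in(0,q]$, the iterates have generating function $x_0/[Q(1-wG)]$. This has a pole wherever $G=1/w$. Hence $\rho>0$, and $G$ omits $[1/q,\infty)$ on the disc $|\zeta|<1/\rho$. In particular, $G$ has no pole there.

Therefore $F=\sqrt{1-qG}$ is analytic with positive real part on this disc, and is positive on its real diameter. The map $\zeta\mapsto(1-\rho\zeta)/(1+\rho\zeta)$ takes the disc onto the right half-plane. For $t\in[0,1)$, the Schwarz–Pick lemma gives

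$$\frac{F(t)}{F(1)}\le\frac{1-\rho t}{1+\rho t}\cdot\frac{1+\rho}{1-\rho}.$$

Since $F(1)^2=1-q$ and $F(t)^2=1-q+q(1-\omega(t))^2$, we obtain

$$\frac{1-\rho}{\sqrt{1-q}}\,\sqrt q\,\big(1-\omega(t)\big)\le\frac{(1+\rho)(1-\rho t)}{1+\rho t}.\tag{15}$$

Apply this to $(P_n,q_n)$. Taking $t=0$ shows that the ratios $(1-\rho_n)/\sqrt{1-q_n}$ are bounded, so $\rho_n\to1$. By Montel's theorem, every subsequence has a further subsequence along which the ratio tends to some $\ell$ and $\omega_n\to\omega$ locally uniformly. Then (15) gives

$$\ell\,\big(1-\omega(t)\big)\le\frac{2(1-t)}{1+t}.$$

The limit $\omega$ is again a self-map of $\mathbb D$ fixing $0$, so it has a representation (14). Hence

$$\ell\le\lim_{t\uparrow1}\frac{1-t}{1-\omega(t)}=\nu(\{1\})\le1.$$

If $\ell=1$, then $\nu$ is the point mass at $1$ and $\omega(\zeta)=\zeta$. So when the ratio tends to $1$, we have $W_n\to(1-\zeta)^{-2}$ and $P_n\to(2-\zeta)/(1-\zeta)$ locally uniformly. The latter function has coefficients $(2,1,1,\dots)$. $\square$

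### A.5 Proofs of Theorem 4 and Proposition 1

Let $U=1/[(1-\zeta)(1-\mu\zeta)]$. Then $W=1-\gamma+\gamma U$ for Nesterov momentum, and $W=1+\gamma\zeta U$ for heavy ball. Parametrize $\mathbb T\setminus\{1\}$ by $1/(1-\zeta)=\frac12+it$, and put $b=2(1-\mu)/(1+\mu)$. Then

$$U=\Big(1+\frac b2\Big)\frac{(\frac12+it)^2}{1+ibt},\qquad\zeta U=-\Big(1+\frac b2\Big)\frac{t^2+\frac14}{1+ibt}.\tag{16}$$

**Proof of Theorem 4(a).** For $\zeta=e^{i\theta}$, put $u=2\cos\theta-1\in[-3,1]$. Then

$$2\operatorname{Re}Q-1=\frac{\gamma(1-\mu^2)}{1-\mu+\mu^2-\mu u}-(1-\gamma)u.\tag{17}$$

For $\gamma\ge1$, the minimum is at $u=-3$, and it is nonnegative when $\gamma\le\gamma_+$. For $\gamma\le1$, use

$$u(1-\mu+\mu^2-\mu u)\le\frac{(1-\mu+\mu^2)^2}{4\mu}$$

to see that (17) is nonnegative when $\gamma\ge\gamma_-$. In both cases (4) applies. If $\gamma>\gamma_+$, then $W(-1)=1-\gamma\frac{1+2\mu}{2(1+\mu)}<\frac14$, which violates (5).

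For small $\gamma$, write $(1-\mu)U=\frac1{1-\zeta}-\frac\mu{1-\mu\zeta}$. On $\overline{\mathbb D}\setminus\{1\}$ this gives

$$1-\operatorname{Re}U\le\frac{1-\mu+2\mu^2}{2(1-\mu)^2}\le\frac1{(1-\mu)^2}.$$

So $\gamma\le(1-\mu)^2/2$ implies $\operatorname{Re}W\ge\frac12$ there. Then (i) holds, and $B_1^s>0$ away from $\zeta=1$. Choose $k$ with $A_k^s(1)=2k\Gamma-s>0$. Adding a small multiple of $A_k^s$ to $B_1^s$ gives (ii).

**Proof of Theorem 4(b).** If the claim fails, there is a sequence of safe pairs in the stated range with $\mu\to1$ and $\gamma\to\gamma_\infty\in[0,1]$. Note that $b/(1-\mu)\to1$. We contradict (5).

If $\gamma_\infty=1$, take $t=\sqrt7/2$. By (16),

$$W=-\tfrac32+it+b(1+2it)+(1-\gamma)\big(\tfrac52-it\big)+o(b+1-\gamma).$$

Therefore $\Xi=8b-(1-\gamma)+o(b+1-\gamma)$, which is eventually negative.

If $\gamma_\infty<1$, take $t=(\gamma-b^2)^{-1/2}$. Then $1+b^2t^2=\gamma t^2$, so

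$$\gamma U=\Big(1+\frac b2\Big)\Big(\frac1{2t}+i\Big)^2(1-ibt).$$

For $\gamma_\infty>0$ we get $W\to-\frac34\gamma_\infty+i\sqrt{\gamma_\infty}$, so $\Xi\to(\gamma_\infty-1)/4<0$. For $\gamma_\infty=0$ we get $W=ibt+o(1)$ with $b^2t^2\le\frac15+o(1)$, so $\Xi\le-\frac1{20}+o(1)$.

**Proof of Theorem 4(c).** By (16), $W=1-v+ivbt$, where

$$v(t)=b\Gamma\,\frac{t^2+1/4}{1+b^2t^2}.$$

Thus $\Xi=v^2b^2t^2-v+\frac34$. Safety forces $v(0)\le3/4$. It also excludes $v(t)=1$ for $0\le bt<1/2$. By continuity,

$$1\ge v\Big(\frac1{2b}\Big)=\Gamma\,\frac{1+b^2}{5b}.$$

So $\Gamma\le5b/(1+b^2)\le\min\{5/2,\,5b\}$. $\square$

**The examples in Section 3.5.** For $(\gamma,\mu)=(0.5,0.95)$ and $t=\sqrt3$, formula (16) gives $W\approx-0.821+1.006i$ and $\Xi\approx-0.06$. For $(0.7,0.99)$ and $t=\sqrt2$, it gives $W\approx-0.917+1.012i$ and $\Xi\approx-0.14$. Both violate (5).

**Proof of Proposition 1.** Take $t=\sqrt{2/\gamma}$, so that $b^2t^2\le8c$. By (16), $W\to-1$ uniformly as $c\to0$, for both methods. Hence $w=W/(W-1)\to1/2$. By (2), it suffices to construct $f$ on $\mathbb C^2$ with minimizer $0$ and $\Phi(z,0)=(wz,0)$ for all $|z|=1$. We obtain the rotation as a geometric (Pancharatnam) phase.

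Write $w=\alpha^He^{i\vartheta}$ with $\alpha>0$ and $\vartheta$ near $0$, and put $\epsilon=\sqrt{|\tan\vartheta|}$. Define

$$z_0=(1,0),\qquad z_1=\alpha(1,\epsilon),\qquad z_2=\alpha^2e^{i\vartheta}\big(1,-i\epsilon\operatorname{sgn}\vartheta\big),\qquad z_h=\alpha^he^{i\vartheta}(1,0)\quad(h\ge3).$$

Each Hermitian product $z_h^*z_{h+1}$ is real. In particular, $z_1^*z_2=\alpha^3/\cos\vartheta$. Put $d_h=\alpha z_h-z_{h+1}$. It vanishes for $h\ge3$ and tends to zero with $c$. Since $z_h^*d_h$ is real, the matrix

$$S_h=\frac{d_hz_h^*+z_hd_h^*}{\|z_h\|^2}-\frac{(z_h^*d_h)\,z_hz_h^*}{\|z_h\|^4}$$

is Hermitian and satisfies $S_hz_h=d_h$.

For $h=0,1,2$, fix a smooth compactly supported function $\chi_h$ on $(0,\infty)$. Let it equal $1$ near $2^{-h/H}$ and vanish near $2^{-h'/H}$ for the other $h'\in\{0,\dots,H\}$. Set

$$\eta f(z)=\frac{1-\alpha}2\|z\|^2+\frac12\sum_{h=0}^2\chi_h(\|z\|)\,z^*S_hz.$$

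As $c\to0$, the Hessian of $\eta f$ tends uniformly to $(1-2^{-1/H})I$, and $0<1-2^{-1/H}<1/4$. For small $c$, the function therefore has the required curvature, and $z_h-\eta\nabla f(z_h)=z_{h+1}$ for $h<H$. So $\Phi(1,0)=(w,0)$. The function is invariant under $z\mapsto e^{i\theta}z$, which extends this identity to the whole circle. $\square$

### A.6 Guarantees with stochastic gradients

Put $\delta_0=\eta\sigma^2/M+L\eta^2\sigma^2H$ and $\delta=(1+\log H)\delta_0$.

**Lemma 5 (Per-round inequality).** *Let Assumptions 1 and 2 hold. For any square-integrable $u$ determined before round $r$,*

$$2\eta H\,\mathbb E\big[f(y_r)-f(u)-\delta\big]\le\mathbb E\big[2\langle\Delta_r,y_r-u\rangle+\|\Delta_r\|^2\big].$$

*Proof.* Let $z_{m,h}$ be the local iterates in round $r$, and let $z_h$ be their mean. Let $\bar g_h$ be the mean of the gradients $\nabla f(z_{m,h})$. Smoothness and convexity at each $z_{m,h}$ give

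$$f(z_{h+1})-f(u)\le\langle\bar g_h,z_{h+1}-u\rangle+\frac L2\|z_{h+1}-z_h\|^2+\frac L{2M}\sum_m\|z_{m,h}-z_h\|^2.$$

For $\eta\le1/L$, the drift bound of Khaled et al. (2025, Lemma 7) gives $\frac1M\sum_m\mathbb E\|z_{m,h}-z_h\|^2\le2\eta^2\sigma^2h$. Replacing $\bar g_h$ by the mean stochastic gradient $(z_h-z_{h+1})/\eta$ costs at most $\eta\sigma^2/M$ in expectation. So, for any $u$ determined before step $h$,

$$\mathbb E\big[f(z_{h+1})-f(u)\big]\le\frac{\mathbb E\|z_h-u\|^2-\mathbb E\|z_{h+1}-u\|^2}{2\eta}+\delta_0.\tag{18}$$

We pass to the last iterate as in Shamir and Zhang (2013). Let $S_k$ be the mean of $\mathbb Ef(z_h)$ over $H-k<h\le H$. Summing (18) with $u=z_{H-k}$ gives $S_k\le\mathbb Ef(z_{H-k})+\delta_0$. Hence $S_k\le S_{k+1}+\delta_0/(k+1)$, and so $S_1\le S_H+\delta_0\log H$. To finish, bound $S_H$ by summing (18) over all $h<H$, and use

$$\|x_r-u\|^2-\|y_r-u\|^2=2\langle\Delta_r,y_r-u\rangle+\|\Delta_r\|^2.\qquad\square$$

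**Proof of Theorem 5.** Let $F_r=\mathbb Ef(y_r)-f(x_*)$, $S=\sum_{r<R}\Delta_r$ and $\hat\Delta(\zeta)=\sum_{r<R}\Delta_r\zeta^r$. With empty buffers,

$$y_r=x_0-\sum_{k=0}^rW_k\Delta_{r-k},$$

where $W_k=\Gamma+V_k$ are the Taylor coefficients of $W$. Parseval's identity gives, for every realization,

$$\sum_{r=0}^{R-1}\big(2\langle\Delta_r,y_r-x_*\rangle+\|\Delta_r\|^2\big)=2\langle S,x_0-x_*\rangle-\Gamma\|S\|^2-\int_{\mathbb T}(2\operatorname{Re}W-1)\|\hat\Delta\|^2,$$

$$\sum_{r=1}^{R-1}\big(2\langle\Delta_r,y_r-y_{r-1}\rangle+\|\Delta_r\|^2\big)=\|\Delta_0\|^2-\int_{\mathbb T}(2\operatorname{Re}Q-1)\|\hat\Delta\|^2.$$

Add $a$ times the second identity to the first. The integrals together contribute a nonpositive amount, and $2\langle S,x_0-x_*\rangle-\Gamma\|S\|^2\le D^2/\Gamma$. Apply Lemma 5 with $u=x_*$ and with $u=y_{r-1}$, and drop $aF_{R-1}\ge0$. This gives

$$2\eta H\sum_{r<R}F_r\le\frac{D^2}\Gamma+a\big(2\eta HF_0+\mathbb E\|\Delta_0\|^2\big)+2\eta H\delta\big(R+a(R-1)\big).$$

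Lemma 5 at $r=0$ gives $2\eta HF_0+\mathbb E\|y_0-x_*\|^2\le D^2+2\eta H\delta$. Since $\|\Delta_0\|^2\le2D^2+2\|y_0-x_*\|^2$, the bracket multiplying $a$ is at most $4D^2+4\eta H\delta$. Dividing by $2\eta HR$ and applying Jensen's inequality proves the bound.

Finally, (17) is affine in $\gamma$. It is nonnegative at $\gamma_\pm$ and strictly positive at $\gamma=1$. So it is strictly positive on $\mathbb T$ for $\gamma_-<\gamma<\gamma_+$. As $\operatorname{Re}W$ is bounded on $\mathbb T$, a finite $a$ exists. $\square$
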